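# HOW MANY BOUNDARY MEASUREMENTS ARE COMPATIBLE WITH RANGE INVARIANCE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-Kaczmarz methods treat boundary measurements one at a time, partly because the range invariance condition used in their analysis has not been available for several measurements at once. We determine when the joint condition holds. The domain is a smooth bounded subset of $\mathbb R^d$, $d\ge2$, with connected boundary. The coefficient lies in $H^\beta$, $\beta>d/2$, and is unknown up to the boundary, and $p$ independent smooth Dirichlet data are applied.

For a Schrödinger potential, with one datum positive, the condition holds if $p=1$, can hold if $p=d=2$, and fails on every ball otherwise. For a conductivity it fails on every ball unless $p=1$ and $d=2$. In the two planar cases we give a necessary and sufficient criterion at smooth coefficients. Under a mild assumption on the data, the condition then holds locally on an open dense set, where the iteratively regularized Gauss-Newton method converges locally to a solution without source conditions. We also show that, among smooth coefficients, the range of the linearized Dirichlet-to-Neumann map determines the potential, and determines the conductivity up to a constant factor.

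**Key words.** Newton-Kaczmarz Methods, Range Invariance, Impedance Tomography.

**AMS subject classifications.** 65J20, 65J15, 35R30, 47J06.

## 1. Introduction.

This paper asks how many boundary measurements can be put into one equation of a Newton-Kaczmarz method without losing the nonlinearity condition on which its analysis rests.

Burger and Kaltenbacher [3] consider systems
$$F_i(x)=y_i,\qquad i=0,\dots,p-1,$$
and assume that the range of each $F_i'(x)$ is locally independent of $x$. They verify this for the identification of a potential from Dirichlet-Neumann pairs, and state without proof that it can be verified for impedance tomography. Their main reason for splitting the problem is that no such condition is known for $F=(F_0,\dots,F_{p-1})$. Splitting has a cost: for every $i$, the initial error must be orthogonal to the nullspace of $F_i'$ at the solution. It is therefore natural to ask whether splitting is necessary.

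In the Sobolev setting of Section 2.2, range invariance of $F$ behaves as follows.

| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| potential, $d=2$ | always | generically | never |
| potential, $d\ge3$ | always | never | never |
| conductivity, $d=2$ | generically | never | never |
| conductivity, $d\ge3$ | never | never | never |

The entries "always" are known from [3]. "Generically" means near every point of an open dense set, under the assumption on the Dirichlet data in Corollary 4.1. Theorem 3.5 identifies the smooth exceptions, which include all constant conductivities. "Never" means on no ball.

Conditions of this type go back to [4, 6]. More recently, Kaltenbacher [7, 8] obtained range invariance for many measurements, including impedance tomography, by adding artificial unknowns and penalizing them. For a diffusion coefficient alone, [7] reports that verification had succeeded only in one space dimension. The tangential cone condition, which is a different hypothesis, is studied for impedance tomography in [9, 11]. Our results add to this work in two ways:

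1. The negative entries show that splitting, or some other change of the problem, is unavoidable if range invariance is to be used. For conductivities with $d\ge3$, even splitting into single experiments does not suffice.
2. The generic entries verify the condition without artificial unknowns, for two simultaneous experiments and for a diffusion coefficient in the plane. To our knowledge both cases are new.

Several tools are borrowed. Testing with solutions that concentrate at a boundary point is the idea behind boundary determination [10]. The obstruction we find is the failure of the Lopatinskii condition for an oblique derivative, and related planar Fredholm arguments appear for inclusions in [1]. Lemma 3.4 uses the classical compactness of small Hankel operators and a variant of Bell's device [2] for making a function vanish at the boundary without changing its Bergman projection.

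Section 2 introduces the conditions and the model problems. Section 3 contains the classification, and Section 4 its consequences.

## 2. Nonlinearity Conditions and Model Problems.

### 2.1. Nonlinearity Conditions.

Let $F:\mathcal D\subset X\to Y$ be differentiable between Hilbert spaces. We say that $F$ is *range invariant* on a ball $\mathcal B$ if there are $R(\bar x,x)\in\mathcal L(X,X)$ such that
$$F'(\bar x)=F'(x)R(\bar x,x),\qquad \|R(\bar x,x)-I\|\le C_R\|\bar x-x\|\qquad\forall x,\bar x\in\mathcal B. \tag{2.1}$$
This is the condition of [3], imposed on the joint operator. We also consider two weaker requirements at a point $x^\dagger\in\mathcal B$:
$$\mathcal R(F'(x))\subset\mathcal R(F'(x^\dagger))\qquad\forall x\in\mathcal B, \tag{2.2}$$
$$F(x)-F(x^\dagger)\in\mathcal R(F'(x^\dagger))\qquad\forall x\in\mathcal B. \tag{2.3}$$
The latter is the condition $F(x)-F(x^\dagger)=Kr(x)$ of [7, 8] with $K=F'(x^\dagger)$ and no assumption on $r$.

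### 2.2. Examples.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth connected boundary $\Gamma$ and outer normal $\nu$. Fix $\beta>d/2$ and real $f_0,\dots,f_{p-1}\in C^\infty(\Gamma)$, and set $X=H^\beta(\Omega)$, $Y=H^{-1/2}(\Gamma)^p$. Unless stated otherwise, "smooth" means smooth up to $\Gamma$.

**Example 1 (Potential).** Let the $f_i$ be linearly independent with $f_0>0$. Let $\mathcal D$ consist of those $q\in X$ for which $-\Delta+q$ is positive definite on $H^1_0(\Omega)$, and put
$$F(q)=(\partial_\nu u_i)_i,\qquad -\Delta u_i+qu_i=0,\quad u_i|_\Gamma=f_i .$$
This is Example 1 of [3].

**Example 2 (Conductivity).** Let $1,f_0,\dots,f_{p-1}$ be linearly independent. Let $\mathcal D=\{\sigma\in X:\sigma>0\text{ on }\bar\Omega\}$, and put
$$F(\sigma)=(\sigma\partial_\nu u_i)_i,\qquad \operatorname{div}(\sigma\nabla u_i)=0,\quad u_i|_\Gamma=f_i .$$

Both examples can be expressed through the map
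$$G(\sigma)=(\sigma\partial_\nu w_j)_{j=1}^m,\qquad \operatorname{div}(\sigma\nabla w_j)=0,\quad w_j|_\Gamma=\varphi_j,$$
defined for positive $\sigma\in H^\gamma(\Omega)$, where $\gamma>d/2$ and $1,\varphi_1,\dots,\varphi_m$ are linearly independent. Let $W$ be the space of functions in $H^{\gamma-1/2}(\Gamma)$ with mean zero. The operator $\operatorname{div}(\sigma\nabla\,\cdot):H^{\gamma+1}\cap H^1_0\to H^{\gamma-1}$ is injective and is a compact perturbation of $\sigma\Delta$, hence an isomorphism. So $G$ is analytic with values in $W^m$.

In Example 2 we take
$$\gamma=\beta,\qquad m=p,\qquad w_j=u_{j-1},\qquad Z:=W^p .$$
In Example 1 we have $u_0>0$ by the maximum principle, and we use the Liouville transformation:
$$\gamma=\beta+2,\qquad m=p-1,\qquad \sigma=u_0^2,\qquad w_j=u_j/u_0,\qquad\varphi_j=f_j/f_0 .$$
The map $q\mapsto\sigma$ is an analytic diffeomorphism of $\mathcal D$ onto $\{\sigma\in H^\gamma:\sigma>0,\ \sigma|_\Gamma=f_0^2\}$, with inverse $q=\Delta\sqrt\sigma/\sqrt\sigma$. Both directions preserve smoothness. The automorphism $My=(2f_0y_0,(f_0y_j-f_jy_0)_{j=1}^m)$ of $Y$ satisfies
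$$MF(q)=(\partial_\nu\sigma,\,G(\sigma)), \tag{2.4}$$
and we set $Z:=M^{-1}(H^{\beta+1/2}(\Gamma)\times W^m)$.

In both examples $Z$ is a Hilbert space continuously embedded in $Y$, and $F:\mathcal D\to Z$ is analytic. Finally, let $V$ be the closure in $H^\gamma(\Omega)$ of the smooth functions with $s=\partial_\nu s=0$ on $\Gamma$. Small perturbations of $\sigma$ by elements of $V$ are admissible in both examples.

## 3. Range Analysis.

### 3.1. Preliminaries.

Points of $\bar\Omega$ are denoted by $z$. Linear maps are extended to complex functions by linearity, and the dot product is bilinear.

Let $\sigma>0$ be smooth, and let $U$ be a smooth, possibly complex, solution of $\operatorname{div}(\sigma\nabla U)=0$. For $s\in H^\gamma(\Omega)$ define
$$A_{\sigma,U}s=s\,\partial_\nu U+\sigma\partial_\nu v,\qquad \operatorname{div}(\sigma\nabla v)=-\operatorname{div}(s\nabla U),\quad v|_\Gamma=0 .$$
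Then $\|v\|_{H^{\gamma+1}}\le C\|s\|_{H^\gamma}$, and
$$c\cdot G'(\sigma)=A_{\sigma,U}\qquad\text{for }U=\textstyle\sum_j c_jw_j,\quad c\in\mathbb C^m .$$
If $u_\phi$ solves the conductivity equation with smooth boundary value $\phi$, Green's formula gives
$$\langle A_{\sigma,U}s,\phi\rangle=\int_\Omega s\,\nabla U\cdot\nabla u_\phi . \tag{3.1}$$
For $s\in C_c^\infty(\Omega)$ this extends by continuity to distributions $\phi$. In that case $u_\phi$ is smooth in the interior and has trace $\phi$ [12].

For a vector field $E\in H^\gamma(\Omega)^d$ let $NE=(E+\nabla\theta)\cdot\nu$, where $\Delta\theta=-\operatorname{div}E$ and $\theta|_\Gamma=0$. Then $N:H^\gamma(\Omega)^d\to W$ is bounded, and it is characterized by
$$\langle NE,h\rangle=\int_\Omega E\cdot\nabla h\qquad\text{for all smooth harmonic }h. \tag{3.2}$$
It has the bounded right inverse $\psi\mapsto E_\psi$, where $E_\psi$ is the gradient of a harmonic function with Neumann data $\psi$. For harmonic $h$ we have
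$$\langle A_{\sigma,U}s,h\rangle=\int_\Omega(s\nabla U+\sigma\nabla v)\cdot\nabla h,\qquad \int_\Omega\sigma\nabla v\cdot\nabla h=-\int_\Omega v\,\nabla\sigma\cdot\nabla h .$$
Hence
$$A_{\sigma,U}s=N(s\nabla U-v\nabla\sigma). \tag{3.3}$$

**Lemma 3.1.** *Let $U$ be nonconstant and $z_0\in\Gamma$. With the Dirichlet values of $U$ kept fixed, the number $\partial_\nu U(z_0)$ can be changed by arbitrarily small perturbations of $\sigma$ in $C_c^\infty(\Omega)$.*

*Proof.* It suffices to find a real $s\in C_c^\infty(\Omega)$ with $(A_{\sigma,U}s)(z_0)\ne0$. If there is none, then (3.1) with $\phi=\delta_{z_0}$ gives $\nabla U\cdot\nabla P\equiv0$, where $P$ is the Poisson kernel with pole $z_0$. This kernel is positive in $\Omega$, smooth on $\bar\Omega\setminus\{z_0\}$, and zero on $\Gamma\setminus\{z_0\}$. By Hopf's lemma, $\nabla P$ is a nonzero multiple of $\nu$ on $\Gamma\setminus\{z_0\}$. Thus $\partial_\nu U=0$ on $\Gamma$, and $U$ is constant. ∎

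### 3.2. The Obstruction.

The next lemma shows that the range of $A_{\sigma,U}$ detects whether one complex directional derivative of $U$ vanishes at a boundary point.

**Lemma 3.2.** *Let $z_0\in\Gamma$, let $\tau$ be a unit tangent vector at $z_0$, and put $\zeta=\nu(z_0)+\mathrm i\tau$. There is a bounded sequence of complex linear functionals $\ell_k$ on $W$ such that, for all $\sigma$ and $U$ as in Section 3.1:*

*(a) if $\zeta\cdot\nabla U(z_0)=0$, then $\|\ell_k\circ A_{\sigma,U}\|_{(H^\gamma)^*}\to0$;*

*(b) if $\zeta\cdot\nabla U(z_0)\neq0$, then $\liminf_k\|\ell_k\circ A_{\sigma,U}\|_{V^*}>0$.*

*Proof.* *Step 1: harmonic test functions.* Write $\nu=\nu(z_0)$. Choose $r>0$ such that the ball of radius $2r$ touching $\Gamma$ at $z_0$ from outside is disjoint from $\Omega$. Translate so that $z_0=-r\nu$; this ball then has center $-z_0$. Set
$$g(z)=\frac{r(-\nu+\mathrm i\tau)\cdot z}{|z|^2},\qquad a(z)=|z|^{2-d},\qquad h_k=a\,g^{k+1}.$$
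The function $h_k$ is the Kelvin transform of the harmonic polynomial $(r(-\nu+\mathrm i\tau)\cdot z)^{k+1}$, so it is harmonic near $\bar\Omega$. Direct computation gives $g(z_0)=1$, $\nabla g(z_0)=\zeta/r$, and $|g|\le r/|z|$.

Let $t$ be smooth, positive in $\Omega$, and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. We claim that
$$1-|g(z)|\asymp t(z)+|z-z_0|^2\qquad\text{on }\bar\Omega. \tag{3.4}$$
For the lower bound, note that $|z|-r\ge\operatorname{dist}(z,\Gamma)$, and that $|z+z_0|\ge2r$ implies $|z|^2-r^2\ge\frac12|z-z_0|^2$. The upper bound holds because $|g|$ is smooth near $z_0$ and its restriction to $\Gamma$ is maximal there.

Put $\rho_k=k^{-(d+1)/4}$. Integrating in boundary normal coordinates, (3.4) gives, for each fixed $j\ge0$,
$$\int_\Omega(kt)^j|g|^{2k}\asymp\rho_k^2,\qquad \int_\Omega(kt)^j|z-z_0|^2|g|^{2k}\le Ck^{-1}\rho_k^2 . \tag{3.5}$$

*Step 2: dual norms.* For smooth $b$ and $\mu\ge0$ we claim that
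$$\Big|\int_\Omega s\,b\,g^k\Big|\le C_{b,\mu}\,k^{-\mu}\rho_k\,\|s\|_{H^\mu}, \tag{3.6}$$
and that $C_{b,\mu}$ can be replaced by $o(1)$ if $b(z_0)=0$.

By (3.4), the part of $b$ supported away from $z_0$ contributes an exponentially small amount. Since $\partial_\tau g(z_0)\neq0$, there is a smooth complex vector field $L$ near $z_0$, tangent to $\Gamma$, with $Lg=1$. Then $g^k=L(g^{k+1})/(k+1)$. Integration by parts produces no boundary terms, and repeating it proves (3.6) for integer $\mu$. Interpolation gives all $\mu\ge0$. If $b(z_0)=0$, then (3.5) improves the case $\mu=0$ by a factor $k^{-1/2}$. Interpolating with an integer larger than $\mu$ gives the $o(1)$ statement.

*Step 3: the functionals.* Define $\ell_k(\psi)=k^{\gamma-1}\rho_k^{-1}\int_\Gamma\psi h_k$. Since $\nabla h_k=g^k((k+1)a\nabla g+g\nabla a)$, (3.2) and (3.6) give
$$|\ell_k(NE)|\le C\|E\|_{H^\gamma},\qquad|\ell_k(NE)|\le Ck^{-1}\|E\|_{H^{\gamma+1}} .$$
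The first estimate, with $E=E_\psi$, shows that $(\ell_k)$ is bounded. The second applies to the term $v\nabla\sigma$ in (3.3). Therefore
$$\ell_k(A_{\sigma,U}s)=k^\gamma\rho_k^{-1}\int_\Omega s\,b\,g^k+O(k^{-1})\|s\|_{H^\gamma},\qquad b=a\,\nabla g\cdot\nabla U .$$
As $b(z_0)=r^{1-d}\zeta\cdot\nabla U(z_0)$, Step 2 proves (a).

For (b), take $s_k=k^{-\gamma}\rho_k^{-1}(kt)^2\bar g^{\,k}$, whose real and imaginary parts lie in $V$. The product rule and (3.5) give $\|(kt)^2\bar g^k\|_{H^j}\le Ck^j\rho_k$ for integer $j$. By interpolation, $(s_k)$ is bounded in $H^\gamma$. Moreover,
$$\ell_k(A_{\sigma,U}s_k)=b(z_0)\,\rho_k^{-2}\int_\Omega(kt)^2|g|^{2k}+O(k^{-1/2}),$$
which stays away from zero by (3.5). ∎

### 3.3. The Planar Case.

In this subsection $d=2$, $m=1$, and $w=w_1$. Since $\Gamma$ is connected, $\Omega$ is simply connected. We call a smooth $\sigma$ *regular* if

* **(R1)** $\nabla w\ne0$ on $\Gamma$, and
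* **(R2)** no nonconstant solution $v\in C^\infty(\Omega)$ of $\operatorname{div}(\sigma\nabla v)=0$ satisfies $\nabla v\cdot\nabla w\equiv0$.

Let $\perp$ denote rotation by $\pi/2$. On the set $\{\nabla w\neq0\}$ define
$$n=\nabla w/|\nabla w|,\qquad\omega=(n^\perp\cdot\nabla\log\sigma)\,n^\perp,\qquad\kappa=\operatorname{curl}\omega .$$

**Lemma 3.3.** *Let $\sigma>0$ be smooth.*

*(a) If $\kappa\not\equiv0$, then (R2) holds. The converse is true if $w$ has no critical points in $\Omega$.*

*(b) Under (R1), any $v$ violating (R2) is smooth up to $\Gamma$.*

*(c) Condition (R2) can be achieved by an arbitrarily small perturbation of $\sigma$ in $C_c^\infty(\Omega)$.*

*Proof.* Let $v$ violate (R2). Where $\nabla w\ne0$, write $\nabla v=\lambda\sigma(\nabla w)^\perp$. The equations $\operatorname{curl}\nabla v=0$ and $\operatorname{div}(\sigma\nabla v)=0$ become $n\cdot\nabla\lambda=0$ and $n^\perp\cdot\nabla(\lambda\sigma^2)=0$. Together they read
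$$\nabla\lambda=-2\lambda\omega. \tag{3.7}$$
If $\lambda$ vanished at a point, it would vanish nearby, and $v$ would be constant by unique continuation. Hence $-2\omega=\nabla\log|\lambda|$ and $\kappa\equiv0$. Conversely, if $\nabla w\neq0$ in $\Omega$ and $\kappa\equiv0$, then (3.7) has a positive solution, and $\lambda\sigma(\nabla w)^\perp$ is the gradient of a function violating (R2). This proves (a).

Under (R1), $\omega$ is smooth on a closed collar of $\Gamma$. Integrating (3.7) along normal segments proves (b).

For (c), fix $z_1\in\Omega$ with $\nabla w(z_1)\neq0$. We may assume $\kappa(z_1)=0$. We have
$$\kappa=D^2\log\sigma\,(n,n^\perp)+\Psi(\nabla\log\sigma,\nabla w,D^2w),$$
with $\Psi$ smooth where $\nabla w\ne0$. Take $s=\varepsilon^2\chi((\cdot-z_1)/\varepsilon)$, where $\chi\in C_c^\infty(\mathbb R^2)$ and $D^2\chi(0)(n(z_1),n^\perp(z_1))=1$. Then $\|s\|_{C^{1,1/2}}=O(\varepsilon^{1/2})$. By Schauder's estimate, the derivative of $w$ in the direction $s$ is $O(\varepsilon^{1/2})$ in $C^2(\bar\Omega)$. So the derivative of $\kappa(z_1)$ in this direction equals $1/\sigma(z_1)+O(\varepsilon^{1/2})$, which is nonzero for a small fixed $\varepsilon$. By (a), $\sigma+\theta s$ satisfies (R2) for all small $\theta\neq0$. ∎

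If $w^*$ is the stream function, $\nabla w^*=\sigma(\nabla w)^\perp$, then $\omega=(\partial\log\sigma/\partial w^*)\nabla w^*$. Thus $\kappa\equiv0$ means that $\sigma$ is locally a function of $w$ times a function of $w^*$.

**Lemma 3.4.** *If $\sigma$ is regular, then $G'(\sigma)V=W$.*

*Proof.* A conformal map of the unit disc onto $\Omega$ is a diffeomorphism of the closures. It preserves the equation, the spaces $H^\gamma$ and $V$, and regularity, and it changes boundary fluxes by a smooth positive factor. We may therefore assume that $\Omega$ is the unit disc.

Identify vectors with complex numbers. Then (3.2) reads $\langle NE,\operatorname{Re}H\rangle=\operatorname{Re}\int_\Omega EH'$ for holomorphic $H$. Thus $NE$ is determined by the moments $\int_\Omega Ez^k$, $k\ge0$, and the fields $E_\psi$ are antiholomorphic.

For antiholomorphic $E$ define
$$T_jE(z)=|z|^{2j}E(|z|^{2j}z),\qquad T=3(T_0-2T_1+T_2).$$
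These operators are bounded in the $H^\gamma$ norm: the substitution is a diffeomorphism away from the origin, and near the origin interior estimates apply. We have $T_j\bar z^l=|z|^{2j(l+1)}\bar z^l$, so polar coordinates give $NT_jE=NE/(j+1)$. Consequently
$$NTE=NE,\qquad T\bar z^l=3(1-|z|^{2l+2})^2\bar z^l .$$
In particular, $TE$ vanishes to second order on $\Gamma$ when $E$ is a polynomial in $\bar z$.

Let $e$ be $\nabla w$, viewed as a complex function. By (R1) there is a smooth complex $b$ with $be=1$ near $\Gamma$. Define
$$S\psi=2\operatorname{Re}(b\,TE_\psi).$$
Trigonometric polynomials of mean zero are dense in $W$, so $S$ is bounded from $W$ into $V$. Moreover,
$$N((S\psi)e)=\psi+N\big((be-1)TE_\psi\big)+N\big(\bar be\,\overline{TE_\psi}\big).$$
The second term is compact in $\psi$ by interior estimates, since $be-1$ has compact support in $\Omega$.

To treat the third term, note that $\overline{TE_\psi}$ contains only nonnegative angular frequencies. If $\bar be$ is replaced by a monomial $z^j\bar z^l$, all moments with $k>l$ vanish, and the resulting operator has finite rank. Polynomials in $z,\bar z$ are dense in the algebra $H^\gamma(\Omega)$, so the third term is compact too. The term $N(v\nabla\sigma)$ in (3.3) is compact because $v\in H^{\gamma+1}$.

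Hence $G'(\sigma)S$ is the identity plus a compact operator on $W$. It follows that $G'(\sigma)V$ contains a closed subspace of finite codimension, and is therefore closed. If it were a proper subspace, a nonconstant distribution $\phi$ would annihilate it. Then (3.1), with $s\in C_c^\infty(\Omega)$, would give $\nabla w\cdot\nabla u_\phi\equiv0$, contrary to (R2). ∎

### 3.4. Main Result.

**Theorem 3.5.** *Let $F$ be the operator of Example 1 or 2. Let $x^\dagger\in\mathcal D$ be smooth, with associated conductivity $\sigma$. Recall that $m=p-1$ in Example 1 and $m=p$ in Example 2. The following are equivalent:*

*(i) (2.1) holds on some ball around $x^\dagger$;*

*(ii) (2.2) holds on some ball around $x^\dagger$;*

*(iii) (2.3) holds on some ball around $x^\dagger$;*

*(iv) $\mathcal R(F'(x^\dagger))=Z$;*

*(v) either $m=0$, or $m=1$, $d=2$ and $\sigma$ is regular.*

*Moreover, (iv) implies (i) at every $x^\dagger\in\mathcal D$, smooth or not.*

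*Proof.* *(v) implies (iv).* In Example 2 this is Lemma 3.4. In Example 1, (2.4) reduces the claim to surjectivity of
$$H^\gamma\cap H^1_0\to H^{\beta+1/2}(\Gamma)\times W^m,\qquad s\mapsto(\partial_\nu s,G'(\sigma)s).$$
The trace theorem lets us prescribe the first component. If $m=1$, Lemma 3.4 lets us correct the second by an element of $V$, which leaves the first unchanged.

*(iv) implies (i), (ii) and (iii).* The last two are immediate, since $F$ is analytic with values in $Z$. Surjectivity onto $Z$ is an open condition, and near $x^\dagger$ the operators $F'(x)$ have uniformly bounded right inverses $B(x):Z\to X$. Put
$$R(\bar x,x)=I+B(x)\big(F'(\bar x)-F'(x)\big).$$
Local Lipschitz continuity of $F':\mathcal D\to\mathcal L(X,Z)$ gives (2.1). Smoothness of $x^\dagger$ was not used here.

Since (i) implies (ii), it remains to show that (ii) and (iii) both fail when (v) does. We keep only the components $G$ of the data. Then (ii) and (iii) imply, respectively,
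$$G'(\bar\sigma)V\subset G'(\sigma)H^\gamma, \tag{3.8}$$
$$G(\bar\sigma)-G(\sigma)\in G'(\sigma)H^\gamma \tag{3.9}$$
for all $\bar\sigma$ in an open ball $\mathcal O$ around $\sigma$ in the affine space $\sigma+V$.

*Case 1: $m\ge2$; or $m=1$ and $d\ge3$; or $m=1$, $d=2$ and (R1) fails.* We first find $z_0$, $\tau$ and $c\in\mathbb C^m\setminus\{0\}$ such that $U=\sum c_jw_j$ satisfies
$$\zeta\cdot\nabla U(z_0)=0,\qquad\zeta=\nu(z_0)+\mathrm i\tau. \tag{3.10}$$

* If $m\ge2$, take any $z_0$ and $\tau$. Then (3.10) is one linear equation for $c$.
* If $m=1$ and $d\ge3$, use that $\int_\Gamma\sigma\partial_\nu w_1=0$ and that $\Gamma$ is connected to find a zero $z_0$ of $\partial_\nu w_1$. The tangent space has dimension at least two, so it contains a unit vector $\tau\perp\nabla w_1(z_0)$.
* If (R1) fails, take a critical point of $w_1$ on $\Gamma$.

Write $\bar U$ for the solution with conductivity $\bar\sigma$ and the Dirichlet values of $U$; here the bar does not denote conjugation. These values are nonconstant, and $\partial_\tau\bar U(z_0)$ does not depend on $\bar\sigma$. By Lemma 3.1, every nonempty open subset of $\mathcal O$ contains a smooth $\bar\sigma$ with $\zeta\cdot\nabla\bar U(z_0)\neq0$. For such $\bar\sigma$, Lemma 3.2 gives
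$$\|\ell_k\circ c\cdot G'(\sigma)\|_{(H^\gamma)^*}\to0,\qquad\liminf_k\|\ell_k\circ c\cdot G'(\bar\sigma)\|_{V^*}>0. \tag{3.11}$$
If (3.8) held, Douglas' lemma [5] would give a bounded $R:V\to H^\gamma$ with $G'(\bar\sigma)|_V=G'(\sigma)R$. This contradicts (3.11).

Now suppose that (3.9) holds on $\mathcal O$. Let $B_j$ be the closed ball of radius $j$ in $H^\gamma$. The set $G'(\sigma)B_j$ is weakly compact, hence closed. So the sets
$$\{\bar\sigma\in\mathcal O:G(\bar\sigma)-G(\sigma)\in G'(\sigma)B_j\},\qquad j\in\mathbb N,$$
are closed in $\mathcal O$ and cover it. By Baire's theorem one of them has an interior point $\bar\sigma$, which we may choose smooth and satisfying (3.11). For all small $\varepsilon>0$ and all unit vectors $s\in V$,
$$\varepsilon G'(\bar\sigma)s+O(\varepsilon^2)=G(\bar\sigma+\varepsilon s)-G(\bar\sigma)\in G'(\sigma)B_{2j},$$
where the remainder is uniform in $s$ in the norm of $W^m$. Apply the bounded sequence $\ell_k\circ c$, take the supremum over $s$, and let $k\to\infty$. The lower limit in (3.11) is then at most $C\varepsilon$ for every small $\varepsilon$, a contradiction.

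*Case 2: $m=1$, $d=2$, (R1) holds and (R2) fails.* By Lemma 3.3(b), a function $v$ violating (R2) has a smooth nonconstant trace $\phi$. By (3.1), $\phi$ annihilates $G'(\sigma)H^\gamma$. Either (3.8), or (3.9) after differentiation, shows that $\phi$ annihilates $G'(\bar\sigma)V$ for every $\bar\sigma\in\mathcal O$. But (R1) is stable under small perturbations, so $\mathcal O$ contains a regular $\bar\sigma$ by Lemma 3.3(c). This contradicts Lemma 3.4. ∎

## 4. Consequences.

### 4.1. Admissible Kaczmarz Blocks.

**Corollary 4.1.** *Consider Example 1 or 2.*

*(a) If $m\ge2$, or if $m=1$ and $d\ge3$, then (2.1) holds on no ball in $\mathcal D$.*

*(b) Let $m=1$ and $d=2$. Assume that $\varphi_1$ has only finitely many critical points on $\Gamma$ apart from its global extrema. Then $\mathcal R(F'(x))=Z$ on an open dense subset of $\mathcal D$, and (2.1) holds near each point of this set.*

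*Proof.* Every ball contains a smooth coefficient, which gives (a). In (b), openness is clear, so it suffices to approximate a smooth $\sigma$ by regular ones. At a global extremum of $\varphi_1$, Hopf's lemma gives $\partial_\nu w\ne0$. At the finitely many other critical points we achieve $\partial_\nu w\neq0$ by successive applications of Lemma 3.1. This gives (R1), and Lemma 3.3(c) adds (R2). ∎

The exceptional set matters in practice. For constant $\sigma$, the harmonic conjugate of $w$ violates (R2). Hence range invariance in Example 2 fails around every constant conductivity, even for one measurement in the plane.

For an explicit positive case, use real coordinates $(z_1,z_2)$ and take $\sigma=e^{z_1}$ and $w=z_2+e^{-z_1}$. Then $\nabla w$ never vanishes, and with $b=e^{-z_1}$ we find
$$\omega=\frac{(1,b)}{1+b^2},\qquad\kappa=-\frac{b(1-b^2)}{(1+b^2)^2}\not\equiv0 .$$
So $\sigma$ is regular on every admissible planar domain. In Example 1 this gives joint range invariance around $q\equiv\frac14$ for the boundary values of $e^{z_1/2}$ and $z_2e^{z_1/2}+e^{-z_1/2}$.

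The planar results also apply when currents are prescribed and voltages are measured modulo constants. Passing to stream functions turns that problem into Example 2 for $1/\sigma$.

### 4.2. The Gauss-Newton Method.

In the positive cases no splitting is needed. Given data with $\|y^\delta-y\|_Y\le\delta$, consider the iteratively regularized Gauss-Newton method
$$x_{n+1}=x_0-(K_n^*K_n+\alpha_nI)^{-1}K_n^*\big(F(x_n)-y^\delta-K_n(x_n-x_0)\big), \tag{4.1}$$
where $K_n=F'(x_n):X\to Y$. We assume that $\alpha_n$ decreases to zero and that $\alpha_n/\alpha_{n+1}$ is bounded.

**Corollary 4.2.** *Let $\hat x\in\mathcal D$ satisfy $\mathcal R(F'(\hat x))=Z$, and let $y=F(\hat x)$. For every $x_0$ sufficiently close to $\hat x$ there is a solution $x^\dagger$ of $F(x)=y$ with $\|x^\dagger-\hat x\|\le C\|x_0-\hat x\|$ and the following properties.*

*For exact data, the iterates (4.1) converge to $x^\dagger$ in $X$. For noisy data, $x_{n(\delta)}\to x^\dagger$ as $\delta\to0$, provided that $n(\delta)\to\infty$ and $\delta/\sqrt{\alpha_{n(\delta)}}\to0$.*

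*Proof.* Let $\star$ denote adjoints of operators from $X$ to $Z$, and put $K=F'(\hat x)$. The map $(x,\lambda)\mapsto(x+F'(x)^\star\lambda,F(x))$ on $\mathcal D\times Z$ has derivative
$$\begin{pmatrix}I&K^\star\\K&0\end{pmatrix}$$
at $(\hat x,0)$, and this is invertible because $K$ is onto. The inverse function theorem gives a preimage $(x^\dagger,\lambda)$ of $(x_0,y)$ with the stated bound. In particular, $x_0-x^\dagger\perp\mathcal N(F'(x^\dagger))$.

We now use [3, Theorem 3.1 and Corollary 3.3] for a single equation. These results give both convergence statements if $F'$ is bounded and satisfies (2.1) on a ball around $x^\dagger$, and if $x_0-x^\dagger$ is orthogonal to $\mathcal N(F'(x^\dagger))$ and sufficiently small. The smallness threshold depends only on $C_R$ and the radius; see the recursion (3.9) in [3]. By Theorem 3.5 these can be chosen uniformly for $x^\dagger$ near $\hat x$. ∎

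The limit $x^\dagger$ need not equal $\hat x$. The gain over the Kaczmarz iteration for two planar experiments is that every sufficiently close initial guess is allowed, with no orthogonality hypothesis.

### 4.3. Range Rigidity.

With more measurements, the range not only moves but records the data.

**Theorem 4.3.** *Let $x,\bar x\in\mathcal D$ be smooth coefficients in Example 1 or 2, with associated solution vectors $w=(w_j)$ and $\bar w=(\bar w_j)$.*

*(a) If $\mathcal R(F'(\bar x))\subset\mathcal R(F'(x))$, then $\partial_\nu\bar w=\partial_\nu w$ at every point of $\Gamma$ where the Jacobian of $w$ has rank at least two.*

*(b) If the range of the linearized full Dirichlet-to-Neumann map at $\bar x$ is contained in that at $x$, then $\bar q=q$ in Example 1, and $\bar\sigma$ is a constant multiple of $\sigma$ in Example 2.*

*Proof.* (a) The inclusion implies (3.8). By Lemma 3.2 and Douglas' lemma, as in Case 1 above, every $c\in\mathbb C^m$ that annihilates $\partial_\nu w+\mathrm i\partial_\tau\varphi$ at $z_0$ also annihilates $\partial_\nu\bar w+\mathrm i\partial_\tau\varphi$. Hence, for each unit tangent vector $\tau$, there is $\mu_\tau\in\mathbb C$ with
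$$\partial_\nu\bar w+\mathrm i\partial_\tau\varphi=\mu_\tau(\partial_\nu w+\mathrm i\partial_\tau\varphi)\qquad\text{at }z_0 .$$
If $\partial_\nu w(z_0)\ne0$, the rank assumption provides a $\tau$ for which $\partial_\nu w$ and $\partial_\tau\varphi$ are linearly independent. Imaginary parts then give $\mu_\tau=1$. If $\partial_\nu w(z_0)=0$, real parts show that $\partial_\nu\bar w(z_0)$ is a multiple of every $\partial_\tau\varphi(z_0)$. These vectors span at least a plane, so $\partial_\nu\bar w(z_0)=0$. Linear independence of the $\varphi_j$ was not used in this argument.

(b) The inclusion passes to every finite family of Dirichlet data. Given a smooth $\varphi_1$ and $z_0\in\Gamma$, add a datum with nonzero tangential gradient at $z_0$ and a nonconstant datum that is maximal at $z_0$. By Hopf's lemma the rank condition holds at $z_0$, so (a) applies.

The conductivity Dirichlet-to-Neumann maps therefore satisfy $\Lambda_{\bar\sigma}=\eta\Lambda_\sigma$, where $\eta=(\bar\sigma/\sigma)|_\Gamma$. For all smooth $\phi$,
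$$0=\int_\Gamma\Lambda_{\bar\sigma}\phi=\langle\Lambda_\sigma\phi,\eta\rangle=\langle\phi,\Lambda_\sigma\eta\rangle .$$
Thus $\eta$ is constant and $\Lambda_{\bar\sigma}=\Lambda_{\eta\sigma}$. A smooth positive conductivity is determined by its Dirichlet-to-Neumann map, by [14] for $d\ge3$ and [13] for $d=2$. Hence $\bar\sigma=\eta\sigma$. In Example 1 both conductivities equal $f_0^2$ on $\Gamma$, so $\eta=1$ and $\bar q=q$. ∎

## 5. Conclusions and Open Problems.

For the two model problems, the size of a range invariant block is decided by the equation $(\nu+\mathrm i\tau)\cdot\nabla U=0$ on the boundary. A nontrivial solution is unavoidable for two conductivity measurements, and for one measurement when $d\geq3$. The positive potential measurement is absorbed by the Liouville transformation, which explains why potentials allow one more experiment than conductivities.

Our negative results concern the hypotheses (2.1)–(2.3). They do not show that a particular iteration diverges. They also use perturbations that reach arbitrarily close to $\Gamma$, and we have not treated coefficients that are known near the boundary or belong only to $L^\infty$. It would be interesting to know whether, in the plane, a nonlinear transformation of the data can restore range invariance for larger blocks.

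## REFERENCES

[1] G. Alessandrini, V. Isakov, J. Powell, *Local uniqueness in the inverse conductivity problem with one measurement*, Trans. Amer. Math. Soc. 347 (1995), 3031–3041.

[2] S.R. Bell, *Biholomorphic mappings and the $\bar\partial$-problem*, Ann. of Math. 114 (1981), 103–113.

[3] M. Burger, B. Kaltenbacher, *Regularizing Newton-Kaczmarz methods for nonlinear ill-posed problems*, SIAM J. Numer. Anal. 44 (2006), 153–182. Numbering refers to the preprint version.

[4] P. Deuflhard, H.W. Engl, O. Scherzer, *A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions*, Inverse Problems 14 (1998), 1081–1106.

[5] R.G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc. 17 (1966), 413–415.

[6] B. Kaltenbacher, *Some Newton type methods for the regularization of nonlinear ill-posed problems*, Inverse Problems 13 (1997), 729–753.

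[7] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[8] B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.

[9] S. Kindermann, *On the tangential cone condition for electrical impedance tomography*, Electron. Trans. Numer. Anal. 57 (2022), 17–34.

[10] R. Kohn, M. Vogelius, *Determining conductivity by boundary measurements*, Comm. Pure Appl. Math. 37 (1984), 289–298.

[11] A. Lechleiter, A. Rieder, *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems 24 (2008), 065009.

[12] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, Berlin, 1972.

[13] A.I. Nachman, *Global uniqueness for a two-dimensional inverse boundary value problem*, Ann. of Math. 143 (1996), 71–96.

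[14] J. Sylvester, G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. 125 (1987), 153–169.
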